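\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A direct proof of the global error bound\\ for distributed dual gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Necoara and Nedelcu that the dual of a linearly constrained, smooth and strongly convex problem has a global error bound. The proof consists of one observation on the signs of the dual error and one application of the projection inequality. It does not invoke Hoffman's or Robinson's theorem and does not pass through quadratic growth. It needs no Slater condition, and it gives an explicit constant which grows linearly, rather than quadratically, with the distance to the optimal set. Global linear convergence of the distributed dual gradient method follows, for the dual values and for the last primal iterate.
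\end{abstract}

\section{Introduction}

Resource allocation, power flow and predictive control problems over networks often have a separable convex cost and linear coupling constraints. Dual gradient methods suit such problems, since every node and every link can be updated from local data. However, when the constraints are linearly dependent the dual function is not strongly concave, and the usual proof of linear convergence fails. The substitute for strong concavity is an \emph{error bound}, which estimates the distance to the optimal set by the length of a projected gradient step.

Local error bounds for dual methods were obtained in \cite{LT93}, and global ones, notably over bounded polyhedra, in \cite{WL14}. Necoara and Nedelcu \cite[Section 5.1]{NN14} (see also \cite[Theorem 3.2]{NN15}) proved a bound valid on the whole unbounded dual domain and deduced global linear convergence of a distributed dual gradient method. Their proof projects onto an intermediate polyhedron, introduces a linear program over it, and applies Robinson's perturbation theorem \cite{Rob73} twice.

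The simplest later proof that we know has four steps. One describes the optimal set by a linear system, applies Hoffman's theorem \cite{Hof52}, deduces quadratic growth of the objective on bounded sets or level sets (\cite[Lemma 2.5]{BS17}, \cite[Section 4]{NNG19}), and converts quadratic growth into an error bound (\cite[Theorem 7]{NNG19}, \cite[Corollary 3.6]{DL18}).

\medskip
\noindent\textit{Contribution.} We prove the theorem in two elementary steps.
\begin{itemize}
\item[(i)] Moving the nearest optimal multiplier coordinatewise towards a given dual point must change the Lagrangian. This gives the only polyhedral estimate we need, without Farkas' lemma, Carath\'eodory's theorem or circuit decompositions (Lemma~\ref{lem:sign}).
\item[(ii)] A single projection inequality controls both terms of that estimate (Theorem~\ref{thm:eb}). No growth estimate, descent lemma, level set or conjugate function is needed, so the argument is shorter even if Hoffman's theorem is taken for granted.
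\end{itemize}

Both steps have antecedents. Lemma~\ref{lem:sign} is a Hoffman-type bound, and we claim no novelty for its statement; see \cite{PVZ23} for the Hoffman constants of box-constrained systems. Sign-consistent moves from a nearest solution are used, together with circuit decompositions, in \cite[Section 3]{DNV20} and \cite[Section 6]{ENV21}. We replace the decomposition by the familiar fact that a Rayleigh quotient is minimized over an orthant at an eigenvector of a principal submatrix (see e.g.\ \cite{See99}). The computation in (ii) is the classical one for strongly monotone problems \cite{Pan87}, except that we keep the nonnegative complementarity term which is normally discarded. Bounding a quadratic and a linear term together is also the idea behind the error bounds for monotone linear complementarity problems in \cite{MS86}. The passage from an error bound to a linear rate is standard \cite{LT93,DL18}.

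\medskip
\noindent\textit{Paper outline.} Section~\ref{sec:form} describes the problem. Section~\ref{sec:eb} contains the proof of the error bound, and Section~\ref{sec:conv} derives the linear rates. Section~\ref{sec:const}, on which nothing else depends, recovers the particular constant of \cite{NN14}. The sublinear rates for accelerated methods in \cite{NN14} are separate results, which we do not revisit.

\medskip
\noindent\textit{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_W^2=v^TWv$. The projections onto a closed convex set $S$ in the norms $\|\cdot\|$ and $\|\cdot\|_W$ are $[\cdot]_S$ and $[\cdot]_S^W$. For an index set $I$, $v_I$ is the corresponding subvector of $v$, and $H_I$ is the matrix formed by the corresponding columns of $H$.

\section{Problem formulation}\label{sec:form}

The primal problem is
\begin{equation}\label{eq:primal}
f^*=\min_{z\in\R^n}\Big\{f(z)=\sum_{i=1}^M f_i(z_i)\ :\ Az=b,\ Cz\le c\Big\},
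\end{equation}
with $z_i\in\R^{n_i}$, $A\in\R^{p\times n}$ and $C\in\R^{q\times n}$.

\begin{assumption}\label{ass}
Each $f_i$ is $\sigma_i$-strongly convex with an $L_i$-Lipschitz gradient, and problem \eqref{eq:primal} is feasible.
\end{assumption}

In \cite{NN14} strict feasibility is assumed as well. Put $L=\max_iL_i$, $\sigma_{\rm f}=\min_i\sigma_i$ and $\|x\|_\sigma^2=\sum_i\sigma_i\|x_i\|^2$. We use the textbook inequalities \cite[Section 2.1]{Nes04}
\begin{equation}\label{eq:mono}
\ip{\nabla f(x)-\nabla f(y)}{x-y}\ \ge\ \max\Big\{\|x-y\|_\sigma^2,\ \tfrac1L\|\nabla f(x)-\nabla f(y)\|^2\Big\}.
\end{equation}

Let $G=[A^T\ C^T]^T$, $g=[b^T\ c^T]^T$, $m=p+q$ and $\D=\R^p\times\R^q_+$. The Lagrangian and the dual function are
\[
\Lag(z,\lambda)=f(z)+\ip{\lambda}{Gz-g},\qquad d(\lambda)=\min_{z\in\R^n}\Lag(z,\lambda).
\]
The unique minimizer $z(\lambda)$ satisfies $\nabla f(z(\lambda))=-G^T\lambda$, and $\nabla d(\lambda)=Gz(\lambda)-g$. A convex program on $\R^n$ with affine constraints and finite optimal value has a Lagrange multiplier \cite[Theorem 28.2]{Roc70}. Thus $\max_\D d=f^*$, and the maximizers form a nonempty closed convex set $\Lambda^*$.

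Let $z^*$ be the solution of \eqref{eq:primal} and $s=g-Gz^*$ its slack. Feasibility of $z^*$ gives $\ip{s}{\lambda}\ge0$ for all $\lambda\in\D$. For $\lambda^*\in\Lambda^*$ we have $f^*=d(\lambda^*)\le\Lag(z^*,\lambda^*)=f^*-\ip{s}{\lambda^*}$, which gives the optimality conditions
\begin{equation}\label{eq:kkt}
\ip{s}{\lambda^*}=0,\qquad z(\lambda^*)=z^*\qquad\forall\lambda^*\in\Lambda^*.
\end{equation}

The distributed step sizes are those of \cite{BNOT14,NN14}. The rows of $G$ are divided into groups. Let $G_i$ be the block column acting on $z_i$, let $\mathcal N_i$ be a set of groups covering its nonzero rows, and put $L_{{\rm d}_i}=\|G_i\|^2/\sigma_i$. The diagonal matrix $W$ has the entry $\sum_{i:\,j\in\mathcal N_i}L_{{\rm d}_i}$ on the rows of group $j$. As in \cite{NN14}, these entries are taken to be positive. By the Cauchy--Schwarz inequality,
$\ip{v}{Gx}\le\sum_i\sqrt{L_{{\rm d}_i}}\|v_{\mathcal N_i}\|\sqrt{\sigma_i}\|x_i\|\le\|v\|_W\|x\|_\sigma$ for all $v$, that is,
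\begin{equation}\label{eq:W}
\|Gx\|_{W^{-1}}\le\|x\|_\sigma\qquad\forall x\in\R^n.
\end{equation}
For $\lambda\in\D$ the nearest optimal multiplier, the gradient step and the gradient map are
\[
\bar\lambda=[\lambda]^W_{\Lambda^*},\qquad
\lambda^+=[\lambda+W^{-1}\nabla d(\lambda)]_\D,\qquad
\nabla^+d(\lambda)=\lambda^+-\lambda.
\]
Here $[\cdot]_\D=[\cdot]_\D^W$, because $W$ is diagonal and $\D$ is a product of intervals.

From now on $W$ may be any positive diagonal matrix satisfying \eqref{eq:W}. Replacing $(G,g,\lambda)$ by $(W^{-1/2}G,W^{-1/2}g,W^{1/2}\lambda)$ preserves $\D$, the Lagrangian and the gradient step, and makes the norms $\|\cdot\|_W$ and $\|\cdot\|_{W^{-1}}$ Euclidean. \emph{In all proofs we therefore take $W$ to be the identity.} The projection inequality for $\lambda^+$ then reads
\begin{equation}\label{eq:proj}
\ip{\nabla d(\lambda)-\nabla^+d(\lambda)}{\lambda^+-\omega}\ge0\qquad\forall\omega\in\D.
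\end{equation}

\section{Error bound and linear convergence of the dual gradient method}

\subsection{Error bound for the dual problem}\label{sec:eb}

Let $H=[G\ \ s]^TW^{-1/2}$, and let $1/\theta$ be the smallest nonzero singular value occurring among the finitely many matrices $H_I$, $\emptyset\ne I\subseteq\{1,\dots,m\}$. We first bound the distance to $\Lambda^*$ by the errors in stationarity and in complementarity.

\begin{lemma}\label{lem:sign}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:sign}
\|\lambda-\bar\lambda\|_W\le\theta\big(\|G^T(\lambda-\bar\lambda)\|+\ip{s}{\lambda}\big)\qquad\forall\lambda\in\D.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $h=\lambda-\bar\lambda\ne0$. Let $v$ minimize $\|Hv\|$ over the unit vectors of the closed cone
\[
K=\{(t_1h_1,\dots,t_mh_m):\ t_1,\dots,t_m\ge0\}.
\]
For small $\varepsilon>0$ the point $\bar\lambda+\varepsilon v$ lies coordinatewise between $\bar\lambda$ and $\lambda$. It belongs to $\D$ and is strictly closer to $\lambda$ than $\bar\lambda$ is, so it is not optimal. But $\Lag(z,\omega)=f(z)+\ip{G^T\omega}{z-z^*}-\ip{s}{\omega}$, and with it $d(\omega)$, depends on $\omega$ only through $H\omega$. Hence $Hv\ne0$.

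Let $I$ be the support of $v$. Small changes of $v_I$ keep $v$ in $K$, so $v_I$ is a local minimizer of $\|H_Ix\|^2/\|x\|^2$, and thus an eigenvector of $H_I^TH_I$. Therefore $\|Hv\|$ is a nonzero singular value of $H_I$. Since $h\in K$, we get $\|Hh\|/\|h\|\ge\|Hv\|\ge1/\theta$. Finally, $\|Hh\|\le\|G^Th\|+\ip{s}{\lambda}$, because $\ip{s}{h}=\ip{s}{\lambda}\ge0$ by \eqref{eq:kkt}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:eb}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:eb}
\|\lambda-\bar\lambda\|_W\le\kappa\big(\|\lambda-\bar\lambda\|_W\big)\,\|\nabla^+d(\lambda)\|_W\qquad\forall\lambda\in\D,
\end{equation}
where $\kappa(t)=2L\theta^2+2\theta\,(2t+\|s\|_{W^{-1}})$.
\end{theorem}

\begin{proof}
Put $h=\lambda-\bar\lambda$, $r=\nabla^+d(\lambda)$, $z=z(\lambda)$ and $a=G(z-z^*)$, so that $\nabla d(\lambda)=a-s$. By \eqref{eq:kkt} we have $\nabla f(z)-\nabla f(z^*)=-G^Th$. Hence \eqref{eq:mono} and \eqref{eq:W} give
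\[
-\ip{a}{h}\ge\max\Big\{\|a\|^2,\ \tfrac1L\|G^Th\|^2\Big\},
\]
and in particular $\|a\|\le\|h\|$. For $\omega=\bar\lambda$, inequality \eqref{eq:proj} says that $\ip{a-s-r}{h+r}\ge0$. Expanding it, and using $\ip{s}{h+r}=\ip{s}{\lambda^+}$, we obtain
\begin{equation}\label{eq:key}
\tfrac1L\|G^Th\|^2+\ip{s}{\lambda^+}\ \le\ -\ip{a}{h}+\ip{s}{\lambda^+}\ \le\ \ip{a-h}{r}-\|r\|^2\ \le\ 2\|h\|\|r\|.
\end{equation}
Both terms on the left are nonnegative, so each is at most $2\|h\|\|r\|$. Since $\ip{s}{\lambda}\le\ip{s}{\lambda^+}+\|s\|\|r\|$, Lemma~\ref{lem:sign} yields
\begin{equation}\label{eq:last}
\|h\|\le\theta\sqrt{2L\|h\|\|r\|}+\theta\,(2\|h\|+\|s\|)\,\|r\|.
\end{equation}
The first term on the right is at most $\frac12\|h\|+L\theta^2\|r\|$, and \eqref{eq:eb} follows.
\end{proof}

\begin{remark}
$(i)$ The constant in \cite{NN14} is quadratic in $\max_{\lambda^*\in\Lambda^*}\|\lambda-\lambda^*\|_W$. Ours is affine in the smaller quantity $\|\lambda-\bar\lambda\|_W$, and it remains finite when $\Lambda^*$ is unbounded.

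$(ii)$ Linear growth of $\kappa$ cannot be avoided. Take $f(z)=z^2/2$ on $\R$ with the constraints $z\le1$ and $-z\le1$, so that $W={\rm diag}(2,2)$ and $\Lambda^*=\{0\}$. At $\lambda=(t/2,t/2)$ with $t\ge1$ we have $\|\lambda-\bar\lambda\|_W=t$ and $\|\nabla^+d(\lambda)\|_W=1$. Every valid constant thus satisfies $\kappa(t)\ge t$ for $t\ge1$, while Theorem~\ref{thm:eb} gives $4t+4$.
\end{remark}

\subsection{Convergence rates for the last iterate}\label{sec:conv}

We apply Theorem~\ref{thm:eb} to the distributed dual gradient method of \cite{NN14}, with an arbitrary starting point.

\begin{center}
\fbox{\parbox{9cm}{
\begin{center}\textbf{Algorithm (DG)}\end{center}
Choose $\lambda^0\in\D$. For $k=0,1,\dots$ set:
\begin{enumerate}
\item $z^k=z(\lambda^k)$,
\item $\lambda^{k+1}=[\lambda^k+W^{-1}(Gz^k-g)]_\D$.
\end{enumerate}}}
\end{center}

We need the standard one-step inequality of the projected gradient method, which we prove to keep the paper self-contained.

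\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass},
\[
2\big(d(\omega)-d(\lambda^+)\big)\le\|\lambda-\omega\|_W^2-\|\lambda^+-\omega\|_W^2\qquad\forall\lambda,\omega\in\D.
\]
\end{lemma}

\begin{proof}
Let $z=z(\lambda)$ and $r=\lambda^+-\lambda$. By strong convexity of $\Lag(\cdot,\lambda)$ and \eqref{eq:W}, for every $y\in\R^n$,
\begin{align*}
\Lag(y,\lambda^+)-\Lag(z,\lambda^+)&=\Lag(y,\lambda)-\Lag(z,\lambda)+\ip{r}{G(y-z)}\\
&\ge\tfrac12\|G(y-z)\|^2+\ip{r}{G(y-z)}\ge-\tfrac12\|r\|^2.
\end{align*}
Thus $d(\lambda^+)\ge\Lag(z,\lambda^+)-\frac12\|r\|^2$, while $d(\omega)\le\Lag(z,\omega)$. Subtracting and using \eqref{eq:proj},
\[
2\big(d(\omega)-d(\lambda^+)\big)\le2\ip{\nabla d(\lambda)}{\omega-\lambda^+}+\|r\|^2\le2\ip{r}{\omega-\lambda^+}+\|r\|^2.
\]
The last expression equals $\|\lambda-\omega\|^2-\|\lambda^+-\omega\|^2$.
\end{proof}

The rate for the dual values follows by two choices of $\omega$.

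\begin{theorem}\label{thm:dual}
Under Assumption~\ref{ass}, put $\bar\kappa=\kappa(\|\lambda^0-\bar\lambda^0\|_W)$. The iterates of Algorithm \textbf{(DG)} satisfy
\[
f^*-d(\lambda^k)\le\epsilon_k:=\Big(\frac{2\bar\kappa}{1+2\bar\kappa}\Big)^k\big(f^*-d(\lambda^0)\big)\qquad\forall k\ge0.
\]
\end{theorem}

\begin{proof}
Write $e_k=f^*-d(\lambda^k)$, $h=\lambda^k-\bar\lambda^k$ and $r=\lambda^{k+1}-\lambda^k$. Lemma~\ref{lem:step} with $\omega=\lambda^k$ and with $\omega=\bar\lambda^k$ gives
\begin{equation}\label{eq:two}
\|r\|^2\le2(e_k-e_{k+1}),\qquad 0\le2e_{k+1}\le\|h\|^2-\|h+r\|^2\le2\|h\|\|r\|.
\end{equation}
By the second relation the distance to $\Lambda^*$ never increases, so Theorem~\ref{thm:eb} gives $\|h\|\le\bar\kappa\|r\|$. Hence $e_{k+1}\le\bar\kappa\|r\|^2\le2\bar\kappa(e_k-e_{k+1})$, that is, $e_{k+1}\le\frac{2\bar\kappa}{1+2\bar\kappa}e_k$.
\end{proof}

We turn to feasibility, distance to the solution and suboptimality of the last primal iterate.

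\begin{theorem}\label{thm:primal}
In the setting of Theorem~\ref{thm:dual}, for all $k\ge0$ and $\lambda^*\in\Lambda^*$,
\begin{gather*}
\big\|[Gz^k-g]_\D\big\|_{W^{-1}}\le\sqrt{2\epsilon_k},\qquad \|z^k-z^*\|\le\sqrt{2\epsilon_k/\sigma_{\rm f}},\\
-\|\lambda^*\|_W\sqrt{2\epsilon_k}\ \le\ f(z^k)-f^*\ \le\ \|\lambda^*\|_W\sqrt{2\epsilon_k}+L\epsilon_k/\sigma_{\rm f}.
\end{gather*}
\end{theorem}

\begin{proof}
Each coordinate of $[Gz^k-g]_\D$ is either zero or equal to the same coordinate of $\lambda^{k+1}-\lambda^k$, so the first bound follows from \eqref{eq:two}. Strong convexity gives
\[
\tfrac12\|z^k-z^*\|_\sigma^2\le\Lag(z^*,\lambda^k)-d(\lambda^k)\le f^*-d(\lambda^k)\le\epsilon_k.
\]
This proves the second bound and, by \eqref{eq:W}, also $\|G(z^k-z^*)\|\le\sqrt{2\epsilon_k}$. Since $\nabla f(z^*)=-G^T\lambda^*$, convexity and smoothness of $f$ give
\[
0\le f(z^k)-f^*+\ip{\lambda^*}{G(z^k-z^*)}\le\tfrac L2\|z^k-z^*\|^2,
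\]
and the remaining bounds follow from the Cauchy--Schwarz inequality.
\end{proof}

\section{Comparison of the constants}\label{sec:const}

The constant of \cite{NN14} is expressed through the set $\Lambda=\{\xi\in\D:G^T\xi=-\nabla f(z^*)\}$, which contains $\Lambda^*$, and two numbers $\theta_1,\theta_2\ge0$ such that
\begin{equation}\label{eq:theta12}
\big\|\lambda-[\lambda]^W_\Lambda\big\|_W\le\theta_1\|G^T(\lambda-\bar\lambda)\|\quad\forall\lambda\in\D,\qquad
\|\xi-\bar\xi\|_W\le\theta_2\ip{s}{\xi-\bar\xi}\quad\forall\xi\in\Lambda.
\end{equation}
With $T=\max_{\lambda^*\in\Lambda^*}\|\lambda-\lambda^*\|_W$, it equals\footnote{We measure $\nabla d(\bar\lambda)=-s$ in the norm $\|\cdot\|_{W^{-1}}$, as in the lemma from which the theorem of \cite{NN14} is derived. The theorem itself is printed with the subscript $W$.}
\begin{equation}\label{eq:old}
4L\theta_1^2+24\,\theta_2^2\big(T^2+\|s\|_{W^{-1}}^2\big)\big(1+6L\theta_1^2\big).
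\end{equation}
Inequality \eqref{eq:key} also gives this form of the error bound, with smaller coefficients.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, for any $\theta_1,\theta_2\ge0$ satisfying \eqref{eq:theta12}, the bound \eqref{eq:eb} holds with
\[
\kappa(t)=4L\theta_1^2+4\theta_2^2\big(t^2+\|s\|_{W^{-1}}^2\big)\big(1+L\theta_1^2\big).
\]
\end{corollary}

\begin{proof}
Let $h=\lambda-\bar\lambda$. If an estimate $\|h\|\le\alpha\|G^Th\|+\beta\ip{s}{\lambda}$ is used in \eqref{eq:last} in place of \eqref{eq:sign}, the resulting constant is $2L\alpha^2+2\beta(2t+\|s\|)$. When $\Lambda=\Lambda^*$ we take $\alpha=\theta_1$ and $\beta=0$. Otherwise the second inequality in \eqref{eq:theta12} forces $\theta_2\|s\|\ge1$, and with $\xi=[\lambda]_\Lambda$ we have
\[
\|h\|\le\|\lambda-\xi\|+\theta_2\ip{s}{\xi}\le(1+\theta_2\|s\|)\|\lambda-\xi\|+\theta_2\ip{s}{\lambda}.
\]
So we may take $\alpha=\theta_1(1+\theta_2\|s\|)$ and $\beta=\theta_2$. It remains to add the inequalities
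\[
2L\alpha^2\le4L\theta_1^2(1+\theta_2^2\|s\|^2),\qquad
2\beta(2t+\|s\|)\le2\theta_2^2\|s\|(2t+\|s\|)\le4\theta_2^2(t^2+\|s\|^2).\qedhere
\]
\end{proof}

The proofs of Theorems~\ref{thm:dual} and~\ref{thm:primal} apply to any nondecreasing $\kappa$ satisfying \eqref{eq:eb}. By Corollary~\ref{cor}, they therefore hold with $\bar\kappa$ equal to the value of \eqref{eq:old} at $\lambda^0$. The contraction factor $2\bar\kappa/(1+2\bar\kappa)$ is then smaller than the factor $4(1+\bar\kappa)/(1+4(1+\bar\kappa))$ obtained in \cite{NN14}.

\end{document}
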